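\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\CC}{\mathrm{CC}}
\allowdisplaybreaks

\title{\LARGE\bf The Communication Complexity of Model-Based Distributed Policy Evaluation with Private Policies on Undirected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines, up to polylogarithmic factors, how many bits $N$ agents on any connected undirected graph must exchange to evaluate their joint policy in a multi-agent Markov decision process. The transition model and the graph are public. Each agent knows only its own policy and its own expected rewards in $[0,1]$, and the agents do not interact with the environment. Suppose that there are $S\ge2$ states and $A\ge3$ actions per agent, that $H=1/(1-\gamma)\ge2$, and that the sup-norm accuracy is $\eps\le\sqrt H/4$. For randomized point-to-point protocols with polynomially many rounds, the worst-case number of bits is
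\[
\tilde\Theta\Big(S\max_{1\le x\le N/2}W(x)\min\big\{A,\,n,\,\sqrt{Nn/x}\big\}\Big),
\]
where $n=H^3/\eps^2$ and $W(x)$ is the sum, over the agents, of the distance to the $x$-th nearest other agent. The upper bound is attained by a dynamic programming algorithm that subsamples the policies and cancels the sampling errors inside the network. The lower bound is information-theoretic.
\end{abstract}

\section{Introduction}

In a networked multi-agent Markov decision process (MAMDP), several agents drive a common state and exchange messages over a graph. A basic task is to compute the value function of their joint policy for the average of their rewards. Lee, Lim, and Kim~\cite{lee} gave model-based distributed dynamic programming (DP) algorithms for this task, building on the dynamics of Wang and Elia~\cite{wang}.

In those algorithms, only the rewards are distributed. Every local update uses the transition matrix $P^\pi$ of the joint policy, and this matrix depends on the policies of all the agents. An agent that knows the model and its own policy cannot perform even one Bellman backup. Averaging does not supply the missing information, because $P^\pi$ is multilinear in the local policies. There are two direct remedies. The agents can send their policies to one node, at a cost proportional to the number of actions. They can also send sampled actions and let that node simulate the process, at a cost proportional to the sample complexity $n=(1-\gamma)^{-3}\eps^{-2}$.

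In this paper, we ask how much communication distributed DP needs once the policies are private as well. Here, private means initially unknown to the other agents, and no secrecy is required.

Our contributions are the following, for $\gamma\ge1/2$ and $\eps\le(1-\gamma)^{-1/2}/4$ in the model of Section~\ref{sec:model}. First, we give a distributed DP algorithm whose cost on a fixed network grows at most as $\sqrt n$, up to logarithms, however large the action sets are. Second, we prove that this algorithm is optimal up to polylogarithmic factors on every connected graph, simultaneously in the numbers of agents, states and actions, the horizon, and the accuracy. The graph enters only through the growth of its balls. For example, when $A\ge n\ge N$, the cost per state is $\tilde\Theta(N^2\sqrt n)$ on a path, and $\tilde\Theta(N^{3/2}\sqrt n)$ on both a square grid and a complete graph. On a complete graph with $\min\{A,N\}\ge n$, plain simulation is already optimal.

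Work on communication in distributed reinforcement learning, such as~\cite{doan,liu,salgia}, lets the agents observe sampled transitions, so the present question does not arise there. The closest earlier result is due to Gopalan, Meka, Raghavendra, Singhal, and Wigderson~\cite{gopalan}. They showed that two parties can estimate a bounded function under a product distribution with communication linear in $1/\eps$, and that this is optimal in general. Their debiasing idea is the starting point of our backup. We add unequal sample sizes and a telescoping sum, as in multilevel Monte Carlo~\cite{giles}, whose levels are placed at different scales of the network. The outer iteration uses total variance~\cite{azar}, recentering~\cite{sidford}, and a leave-one-out argument~\cite{agarwal}. The rate $(1-\gamma)^{-3/2}/\eps$ arises for a similar reason in quantum algorithms~\cite{quantum}. Our lower bound uses ideas developed for set disjointness~\cite{bjks}, for the gap Hamming problem~\cite{cr,vidick}, for sums of two-party problems with a shared input~\cite{wz}, and for topology-dependent lower bounds~\cite{crr}. To our knowledge, the characterization is new even for one expectation on $N$ agents, and its dependence on the horizon is new even for two agents.

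\section{Preliminaries}

\subsection{Notation and terminology}
Absolute values, products and inequalities of vectors are entrywise. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences. Entropy $\mathsf H$, mutual information $I$, and relative entropy $\mathrm{KL}$ are measured in nats. For a function $f$ of $N$ variables and distributions $p=(p_1,\ldots,p_N)$, we write $f(p)$ and $\Var_p(f)$ for its mean and variance under the product distribution. The tuple $(p_i,\nu_{-i})$ is $\nu$ with its $i$-th entry replaced by $p_i$. A \emph{$k$-sample} of a distribution is the empirical distribution of $k$ independent draws from it.

\subsection{Graph theory}
Let $\mathcal G=(\mathcal V,\mathcal E)$ be an undirected graph with $N\ge2$ nodes and shortest-path distance $\dist$.

\begin{assumption}\label{as:graph}
The graph $\mathcal G$ is connected and is known to all agents.
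\end{assumption}

For an integer $x\ge1$, let $\rho_i(x)$ be the distance from $i$ to its $x$-th nearest other node, and let $\rho_i(0)=0$. Define
\[
W(x):=\sum_{i\in\mathcal V}\rho_i(x).
\]
We will use the standard low-diameter decomposition~\cite{lr,bartal}. For any nonnegative edge weights and any $r\ge1$, the nodes can be partitioned into clusters such that two nodes of one cluster are at distance less than $r$, and the edges between clusters carry at most a fraction $C(\ln N)/r$ of the total weight.

\subsection{Markov decision process}
Let $\mathcal S$ be a set of $S$ states. A policy $\pi$ induces a transition matrix $P^\pi$ and an expected reward vector $R^\pi\in[0,1]^S$. For a discount factor $\gamma$, let
\[
H:=\frac1{1-\gamma},\quad G:=(I-\gamma P^\pi)^{-1},\quad J^\pi:=GR^\pi.
\]
The matrix $G$ is nonnegative, with row sums $H$. The Bellman residual of a vector $v$ is $e=R^\pi+\gamma P^\pi v-v$. We measure residuals in the norm
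\[
\|e\|_G:=\big\|G|e|\big\|_\infty.
\]
Since $J^\pi-v=Ge$, we have $\|J^\pi-v\|_\infty\le\|e\|_G$. Finally, $\sigma(v)$ is the vector whose entry $\sigma_s(v)$ is the standard deviation of $v(s')$ for $s'\sim P^\pi(s,\cdot)$.

\section{Multi-agent MDP}\label{sec:model}
Each node $i\in\mathcal V$ is an agent with $A$ actions and a policy $\pi_i(\cdot|s)$. A joint action $a=(a_1,\ldots,a_N)$ has probability $\prod_i\pi_i(a_i|s)$ and moves the state to $s'$ with probability $P(s,a,s')$. As in the algorithms of~\cite{lee}, agent $i$ knows its expected reward vector $R_i^\pi\in[0,1]^S$. This holds, for example, when its reward depends only on the state and its own action. The global reward is $R^\pi=\frac1N\sum_iR_i^\pi$.

\begin{problem}[Value evaluation with private policies]\label{prob}
All agents know $P$, $\gamma$ and $\eps$, and agent $i$ also knows $\pi_i$ and $R_i^\pi$. With probability at least $2/3$, every agent must output a vector within $\eps$ of $J^\pi$ in the sup norm.
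\end{problem}

\begin{assumption}\label{as:range}
$S\ge2$, $A\ge3$, $\gamma\in[1/2,1)$, and $0<\eps\le\sqrt H/4$.
\end{assumption}

Let $n:=H^3/\eps^2$ and $L:=\ln(NSAn)$. Assumption~\ref{as:range} implies $H\le\sqrt n$. The symbols $\tilde O$ and $\tilde\Theta$ hide fixed powers of $L$, and a \emph{word} is $O(L)$ bits.

A protocol runs in synchronous rounds. In each round, an agent may send one bit or nothing to each neighbor. Local computation and shared randomness are free. Silence could encode arbitrary data if time were unlimited, so we allow at most $(NSAn)^{C_0}$ rounds, for a sufficiently large absolute constant $C_0$. The cost of a protocol is the worst-case total number of bits sent over all edges. Let $\CC$ be the least cost of a protocol that solves every instance of Problem~\ref{prob} with the given $\mathcal G,S,A,\gamma,\eps$.

For $m\ge1$, define
\begin{align*}
\mu_m(x)&:=\min\big\{A,\,m,\,\sqrt{Nm/x}\big\},\\
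\Psi(m)&:=\max_{x\in\{1,\ldots,\lfloor N/2\rfloor\}}W(x)\,\mu_m(x).
\end{align*}

\begin{theorem}[Communication complexity]\label{thm}
Under Assumptions~\ref{as:graph} and~\ref{as:range},
\[
\CC=\tilde\Theta\big(S\,\Psi(n)\big).
\]
\end{theorem}

The two directions are Propositions~\ref{prop:upper} and~\ref{prop:lower}. We have not optimized the powers of $L$.

\section{Distributed dynamic programming with private policies}

\subsection{Centralized dynamic programming}
We first consider collecting data at one node. About $n$ transitions per state suffice to evaluate the policy~\cite{agarwal,li}, and a $k$-sample of a local policy fits in $O(\min\{A,k\})$ words. With the node chosen as the root of Proposition~\ref{prop:hubs} below, this approach costs
\begin{equation}\label{eq:central}
\tilde O\big(S\,W(\lfloor N/2\rfloor)\min\{A,n\}\big).
\end{equation}
Far fewer transitions are needed to correct a residual that is already known.

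\begin{proposition}[Residual correction]\label{prop:correct}
Fix $e\in\mathbb R^S$. Then
\begin{equation}\label{eq:tv}
\gamma\|\sigma(Ge)\|_G\le\sqrt{2H}\,\|e\|_G.
\end{equation}
Moreover, let the rows of $\hat P$ be independent $m_0$-samples of the rows of $P^\pi$, where $m_0\ge200H\ln(18Sm_0^2/\beta)$ and $\beta\in(0,1)$. With probability at least $1-\beta$, the vector $u=(I-\gamma\hat P)^{-1}e$ satisfies
\begin{equation}\label{eq:correct}
\|e-(I-\gamma P^\pi)u\|_G\le\tfrac14\|e\|_G.
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:correct}. The remaining task is to estimate residuals accurately with little communication.

\subsection{Distributed Bellman backup}
One entry of $P^\pi v$ equals $f(p)$, where
\begin{equation}\label{eq:backup}
f(a)=\sum_{s'}P(s,a,s')v(s'),\qquad p_i=\pi_i(\cdot|s).
\end{equation}
If $v$ is public, then so is $f$. Replacing each $p_i$ by a sample causes an error whose leading part is a sum of one term per agent. A node that knows $p_i$ and its sample can estimate the $i$-th term from much smaller samples of the other agents. We apply this correction repeatedly, at nodes that serve larger and larger parts of the network.

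Let $K:=\lfloor\log_2N\rfloor$ and $x_\ell:=\min\{2^\ell-1,\lfloor N/2\rfloor\}$. Then $x_\ell=2^\ell-1$ for $\ell<K$, and $x_K=\lfloor N/2\rfloor$.

\begin{proposition}[Hubs]\label{prop:hubs}
There are sets $Z_0,\ldots,Z_K\subseteq\mathcal V$ with $Z_0=\mathcal V$ and $|Z_K|=1$ such that
\begin{align}
\dist(i,Z_\ell)&\le2\rho_i(x_\ell),&&i\in\mathcal V,\ \ell\le K,\label{eq:up}\\
\sum_{j\in Z_\ell}\dist(j,Z_{\ell+1})&\le4\cdot2^{-\ell}W(x_{\ell+1}),&&\ell<K.\label{eq:down}
\end{align}
\end{proposition}

The proof, in Appendix~\ref{app:hubs}, is a filtering argument of the kind used in network design~\cite{gmm}. We call the node in $Z_K$ the \emph{root}, and a nearest node of $Z_\ell$ to $i$ the \emph{level-$\ell$ hub} of $i$.

Given an integer $m\ge1$, put $k_\ell:=\sqrt{Nm/2^\ell}$. A level $\ell\in\{0,\ldots,K-1\}$ is \emph{active} if $k_\ell\le\min\{A,m\}$. The backup is Algorithm~\ref{alg:backup}.

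\begin{algorithm}[t]
\caption{Distributed estimation of $f(p)$}\label{alg:backup}
\begin{algorithmic}[1]
\State Each agent $i$ draws an $m$-sample $p_i^0$ of $p_i$.
\State For $\ell=0,\ldots,K-1$, agent $i$ sets $p_i^{\ell+1}=p_i^\ell$ if $\ell$ is inactive. Otherwise, it independently draws from $p_i^\ell$ a $\lceil k_\ell\rceil$-sample $p_i^{\ell+1}$ and a $\lceil2m/k_\ell\rceil$-sample $\nu_i^\ell$.
\State Agent $i$ sends $p_i^K$ and all $\nu_i^\ell$ to the root. For each active $\ell$, it sends $p_i^\ell$ and $p_i^{\ell+1}$ to its level-$\ell$ hub.
\State For each active $\ell$, the tuple $\nu^\ell$ is passed from the root through $Z_{K-1},Z_{K-2},\ldots$ to every node of $Z_\ell$.
\State For each active $\ell$, the level-$\ell$ hub of $i$ computes
\[
\Delta_i^\ell=f(p_i^\ell,\nu_{-i}^\ell)-f(p_i^{\ell+1},\nu_{-i}^\ell).
\]
\State The corrections are summed along a spanning tree. The root returns $\hat f=f(p^K)+\sum_{\ell,i}\Delta_i^\ell$.
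\end{algorithmic}
\end{algorithm}

\begin{proposition}[Accuracy and cost of a backup]\label{prop:backup}
For every $f$ and $p$, Algorithm~\ref{alg:backup} satisfies
\[
\E\big(\hat f-f(p)\big)^2\le\frac{2K+1}{m}\Var_p(f).
\]
If $\ln m=O(L)$, it sends $O(K^2\Psi(m))$ words, plus one real number on each edge of a spanning tree.
\end{proposition}

The proof is in Appendix~\ref{app:backup}. The error depends on the variance of $f$ and not on its range, which allows us to use~\eqref{eq:tv}.

\subsection{Distributed dynamic programming}
Algorithm~\ref{alg:dp} combines the backup with the residual correction. Its parameters are $m=\lceil C_1Ln\rceil$, $m_0=\lceil C_1LH\rceil$, and $T=\lceil\log_2(2H/\eps)\rceil$, for a large absolute constant $C_1$. The iterates and all transmitted real numbers are rounded to multiples of $\eps/(200NH)$.

\begin{algorithm}[t]
\caption{Distributed DP with private policies}\label{alg:dp}
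\begin{algorithmic}[1]
\State The root obtains $R^\pi$ by summation along a spanning tree. Set $v_0=0$.
\For{$k=0,\ldots,T-1$}
\State For each $s$, run Algorithm~\ref{alg:backup} independently $\lceil C_1L\rceil$ times on~\eqref{eq:backup} with $v=v_k$. Let $\hat f_k(s)$ be the median result, and set $\hat e_k=R^\pi+\gamma\hat f_k-v_k$.
\State For each $s$, every agent sends a fresh $m_0$-sample of $\pi_i(\cdot|s)$ to the root. The root orders each sample at random, forms $m_0$ joint actions, and simulates one transition for each. This gives an empirical matrix $\hat P_k$.
\State The root sends $v_{k+1}=v_k+(I-\gamma\hat P_k)^{-1}\hat e_k$ to all agents, or aborts if $\|v_{k+1}\|_\infty>2H$.
\EndFor
\State Every agent outputs $v_T$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Upper bound]\label{prop:upper}
Under Assumptions~\ref{as:graph} and~\ref{as:range}, Algorithm~\ref{alg:dp} solves Problem~\ref{prob} with $O(L^6S\Psi(n))$ bits.
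\end{proposition}

The proof is in Appendix~\ref{app:upper}.

\subsection{Lower bound}
We begin with a two-party inequality. For $\kappa\in(0,1/2]\cup\{1\}$, define a distribution $\mathcal D_\kappa$ of pairs $(z,y)\in\{0,\pm1\}^2$ as follows. If $\kappa=1$, then $z$ and $y$ are independent uniform signs. If $\kappa\le1/2$, then $y$ is nonzero with probability $1/2$. Given $y=0$, the entry $z$ is nonzero with probability $1/2$, and given $y\ne0$, it is nonzero with probability $\kappa$. Nonzero entries have independent uniform signs. In both cases,
\[
\bar\kappa:=\mathbb P(zy\ne0)\ge\kappa/2.
\]

\begin{proposition}[Variance left after communication]\label{prop:two}
Let $z,y\in\{0,\pm1\}^q$ have independent coordinate pairs with distribution $\mathcal D_\kappa$. Split the coordinates into disjoint sections indexed by $s$, and let $Y_s=(z^s)^TO_sy^s$. Here each $O_s$ is orthogonal, and $O_s=I$ if $\kappa\le1/2$. Let $\Pi$ be a finite random variable with
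\begin{equation}\label{eq:rect}
\mathbb P(\Pi=\tau\mid z,y)=\alpha(\tau,z)\,\beta(\tau,y)
\end{equation}
for some nonnegative functions $\alpha,\beta$. Then, for an absolute constant $C_2$,
\[
\sum_s\E\Var(Y_s\mid\Pi,y)\ge\bar\kappa\Big(\frac q{32}-C_2\mathsf H(\Pi)\Big).
\]
\end{proposition}

The proof is in Appendix~\ref{app:two}. Condition~\eqref{eq:rect} holds for the transcript of any two-party protocol with private randomness.

To use this inequality at a scale $x$, we form $x$ groups, each containing \emph{helpers} and \emph{clients}. The helpers of a group, up to $N/(2x)$ of them, have the same policy. Their independent actions amplify the inner product between that policy and the policy of each client, and the value function encodes the sum of these inner products. We then cut the graph into clusters. The variances left in the different clusters add up, so an accurate answer requires heavy traffic between clusters.

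\begin{proposition}[Lower bound]\label{prop:lower}
Under Assumptions~\ref{as:graph} and~\ref{as:range}, $\CC\ge cL^{-13}S\Psi(n)$. This holds even if the rewards are public and the same for all agents.
\end{proposition}

The proof is in Appendix~\ref{app:lower}. For $S=2$ and $\gamma=1/2$, the hard instances ask only for $2/(1+f(p))$ with a public $[0,1]$-valued function $f$. Together with Proposition~\ref{prop:backup}, this shows that estimating $f(p)$ at all agents to accuracy $\eps\le1/8$ costs $\tilde\Theta(\Psi(\eps^{-2}))$ bits in the worst case over such $f$. This is the network version of the problem in~\cite{gopalan}.

\begin{example}
The table lists $W(x)$ and $\Psi(n)$ up to constant factors. The spider consists of paths of length $r\le N/2$ joined at one end.
\begin{center}\footnotesize
\begin{tabular}{lll}
\hline
Graph & $W(x)$ & $\Psi(n)$\\ \hline
Two agents & $1$ & $\min\{A,\sqrt n\}$\\
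Complete, star & $N$ & $N\min\{A,n,\sqrt{Nn}\}$\\
Square grid & $N\sqrt x$ & $N^{3/2}\min\{A,\sqrt n\}$\\
Path & $Nx$ & $N^2\min\{A,\sqrt n\}$\\
Spider & $N\min\{x,r\}$ & $Nr\min\{A,n,\sqrt{Nn/r}\}$\\ \hline
\end{tabular}
\end{center}
Two agents with $A\ge n$ need $\tilde\Theta(SH^{3/2}/\eps)$ bits, whereas~\eqref{eq:central} is $\tilde O(SH^3/\eps^2)$. Up to constants, the maximum defining $\Psi$ is attained at $x=1$ for the complete graph, at $x=\lfloor N/2\rfloor$ for the path, and at the intermediate scale $x=r$ for the spider.
\end{example}

\section{Conclusion}
We determined, up to polylogarithmic factors, the communication needed for model-based policy evaluation with private policies on every connected undirected graph, under Assumption~\ref{as:range}. The optimal algorithm subsamples the policies and cancels the first-order errors at a hierarchy of hubs. It uses knowledge of the graph, and its local computation is not charged. We have not settled the range $\sqrt H\ll\eps\ll H$, where the $\tilde O(H)$ transitions per state used for residual correction can dominate the cost. Another open case is that of private rewards that depend on the joint action, when their expectations are not given.

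\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:correct}}\label{app:correct}
Let $v=Ge$. Since $\gamma P^\pi v=v-e$,
\begin{align*}
\gamma^2\sigma(v)^2&=\gamma^2P^\pi v^2-(v-e)^2\\
&\le-(I-\gamma P^\pi)v^2+2|v||e|.
\end{align*}
Multiplying by $G$ and using $\|v\|_\infty\le\|e\|_G$ gives $\gamma^2\|G\sigma(v)^2\|_\infty\le2\|e\|_G^2$. The rows of $G$ sum to $H$, so the Cauchy--Schwarz inequality yields~\eqref{eq:tv}.

Next, put $\ell=\ln(18Sm_0^2/\beta)$. Fix $s$ and condition on all rows of $\hat P$ except row $s$. These rows impose $S-1$ linearly independent equations on $u$. Hence $u$ lies in a fixed subspace of dimension at most two. The unit sphere of this subspace in the sup norm has a $(1/m_0)$-net with at most $9m_0^2$ points. By Bernstein's inequality, each net point $v$ satisfies
\[
\big|[(\hat P-P^\pi)v]_s\big|\le\sigma_s(v)\sqrt{2\ell/m_0}+4\ell/(3m_0)
\]
with probability at least $1-2\exp(-\ell)$. Passing from the net to the sphere adds at most $3/m_0$. By a union bound and homogeneity, with probability at least $1-\beta$,
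\[
|(\hat P-P^\pi)u|\le\sqrt{2\ell/m_0}\,\sigma(u)+(5\ell/m_0)\|u\|_\infty\mathbf 1.
\]
Let $\zeta=e-(I-\gamma P^\pi)u=\gamma(P^\pi-\hat P)u$. Then $u=G(e-\zeta)$, and~\eqref{eq:tv} gives
\[
\|\zeta\|_G\le\Big(2\sqrt{\tfrac{H\ell}{m_0}}+\tfrac{5H\ell}{m_0}\Big)\|e-\zeta\|_G\le\tfrac15\|e-\zeta\|_G.
\]
The triangle inequality now gives~\eqref{eq:correct}.

\subsection{Proof of Proposition~\ref{prop:hubs}}\label{app:hubs}
Fix $\ell$ and write $\rho_i=\rho_i(x_\ell)$. Scan the nodes in nondecreasing order of $\rho_i$. Add $i$ to $Z_\ell$ unless a node already added is within distance $2\rho_i$ of it. This gives~\eqref{eq:up} and $Z_0=\mathcal V$.

For $j\in Z_\ell$, let $B_j$ be the closed ball of radius $\rho_j$ around $j$. These balls are disjoint, and each has at least $x_\ell+1$ nodes. In particular, $|Z_K|=1$.

We claim that $\rho_j\le2\rho_i$ for every $i\in B_j$. Otherwise, $i$ was scanned before $j$, and after that step some selected node was within $2\rho_i$ of $i$. This node is within $\rho_j+2\rho_i<2\rho_j$ of $j$, which contradicts the selection of $j$. For $\ell<K$ and $i\in B_j$, it follows that
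\[
\dist(j,Z_{\ell+1})\le\rho_j+2\rho_i(x_{\ell+1})\le4\rho_i(x_{\ell+1}).
\]
Averaging over the at least $2^\ell$ nodes of $B_j$ and summing over $j$ proves~\eqref{eq:down}.

\subsection{Proof of Proposition~\ref{prop:backup}}\label{app:backup}
\emph{One level.} Let $\hat p_i$ and $\nu_i$ be an $n_1$-sample and an $n_2$-sample of $p_i$, all independent, with $n_2\ge2$. Let $f=\sum_{U\subseteq\mathcal V}f_U$ be the Hoeffding decomposition under $p$. Thus $f_U$ depends only on the variables in $U$ and has mean zero in each of them, and $\sum_{U\ne\emptyset}\|f_U\|^2=\Var_p(f)$ in $L^2(p)$. Then
\[
f(p_i,\nu_{-i})-f(\hat p_i,\nu_{-i})=-\sum_{U\ni i}f_U(\hat p_i,\nu_{-i}).
\]
The terms with $|U|=1$ therefore cancel in
\begin{align*}
\xi&:=f(\hat p)+\sum_i\big[f(p_i,\nu_{-i})-f(\hat p_i,\nu_{-i})\big]-f(p)\\
&=\sum_{|U|\ge2}\Big[f_U(\hat p)-\sum_{i\in U}f_U(\hat p_i,\nu_{-i})\Big].
\end{align*}
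Expand each term as an average over tuples of draws. Distinct summands involve distinct sets of independent draws and have mean zero in each draw that they involve. They are therefore orthogonal. Hence $\E\xi=0$ and
\begin{align}
\E\xi^2&=\sum_{|U|\ge2}\|f_U\|^2\Big(\frac1{n_1^{|U|}}+\frac{|U|}{n_1n_2^{|U|-1}}\Big)\nonumber\\
&\le\Big(\frac1{n_1^2}+\frac2{n_1n_2}\Big)\Var_p(f).\label{eq:level}
\end{align}
The same expansion shows that $f(\hat p)-f(p)$ has mean zero and variance at most $\Var_p(f)/n_1$.

\emph{All levels.} The error $\hat f-f(p)$ equals
\[
f(p^0)-f(p)+\sum_{\ell\text{ active}}\Big[f(p^{\ell+1})+\sum_i\Delta_i^\ell-f(p^\ell)\Big].
\]
This is a sum of martingale differences. At an active level, $\sqrt m\le k_\ell\le m$. Applied conditionally on $p^\ell$, inequality~\eqref{eq:level} bounds the variance of the corresponding bracket by $2\Var_{p^\ell}(f)/m$. The distributions $p_i^\ell$ are independent across agents and have means $p_i$, so $\E\Var_{p^\ell}(f)\le\Var_p(f)$. This proves the error bound.

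\emph{Cost.} Write $\mu=\mu_m$. Since $x_{\ell+1}\le2^{\ell+1}$,
\begin{equation}\label{eq:psi}
W(x_{\ell+1})\mu(2^\ell)\le\sqrt2\,\Psi(m),\qquad\ell<K.
\end{equation}
The inactive levels precede the active ones. In both cases, $p_i^{\ell+1}$ fits in $O(\mu(2^\ell))$ words. By~\eqref{eq:up} and~\eqref{eq:psi}, the messages to the hubs of a level $\ell\ge1$ cost $O(\Psi(m))$ words, and so does sending $p^K$ to the root. Level $0$ needs no such messages.

If $\ell$ is active, then $\nu_i^\ell$ has at most $3m/k_\ell\le3k_{K-1}=3\mu(2^{K-1})$ draws. Sending $\nu^\ell$ to the root thus costs $O(\Psi(m))$ words. For $\ell\le j<K$, the number of draws in the whole tuple $\nu^\ell$ is at most
\[
3Nm/k_\ell=3\cdot2^\ell k_\ell\le3\cdot2^j\mu(2^j).
\]
Each node of $Z_j$ receives this tuple from a nearest node of $Z_{j+1}$. By~\eqref{eq:down} and~\eqref{eq:psi}, this costs $O(\Psi(m))$ words. Summing over $\ell$ and $j$ finishes the proof.

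\subsection{Proof of Proposition~\ref{prop:upper}}\label{app:upper}
Let $e_k$ be the residual of $v_k$, so that $\|e_0\|_G\le H$. Condition on the history before iteration $k$, and suppose that $\|e_k\|_G\le H$.

For the function in~\eqref{eq:backup}, $\Var_p(f)\le\sigma_s(v_k)^2$. By Proposition~\ref{prop:backup} and Chebyshev's inequality, a run has error at most $\sigma_s(v_k)/(100\sqrt n)$ before rounding, with probability at least $3/4$. For large $C_1$, all the medians have this accuracy with probability at least $1-1/(10T)$. We have $v_k=G(R^\pi-e_k)$ and $\|R^\pi-e_k\|_G\le2H$. Thus~\eqref{eq:tv} gives
\[
\|\hat e_k-e_k\|_G\le\frac{2H\sqrt{2H}}{100\sqrt n}+\frac\eps{100}\le\frac\eps{25},
\]
where $\eps/100$ accounts for rounding.

The rows of $\hat P_k$ are independent $m_0$-samples of those of $P^\pi$, and they are independent of $\hat e_k$. Let $u=(I-\gamma\hat P_k)^{-1}\hat e_k$. Before $v_{k+1}$ is rounded, its residual is
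\[
(e_k-\hat e_k)+\big(\hat e_k-(I-\gamma P^\pi)u\big).
\]
By Proposition~\ref{prop:correct} with $\beta=1/(10T)$, except with probability $\beta$,
\begin{align*}
\|e_{k+1}\|_G&\le\frac\eps{25}+\frac14\Big(\|e_k\|_G+\frac\eps{25}\Big)+\frac\eps{100}\\
&\le\frac12\|e_k\|_G+\frac\eps4.
\end{align*}
In particular, $\|e_{k+1}\|_G\le H$ and $\|v_{k+1}\|_\infty\le2H$. By induction, with probability at least $4/5$ there is no abort and $\|v_T-J^\pi\|_\infty\le2^{-T}H+\eps/2\le\eps$.

Each transmitted real number fits in a word. We have $N\le\Psi(n)$ and $\Psi(m)=O(L\Psi(n))$. The $O(SL^2)$ runs of Algorithm~\ref{alg:backup} thus cost $O(L^5S\Psi(n))$ words. Since $H\le\sqrt n$, we also have $\min\{A,m_0\}=O(L\mu_n(x_K))$. By~\eqref{eq:up}, each $\hat P_k$ costs $O(LS\Psi(n))$ words. Sending the rewards and the iterates costs $O(TSN)$ words. All messages can be padded to fixed lengths and sent one bit at a time, which respects the limit on rounds.

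\subsection{Proof of Proposition~\ref{prop:two}}\label{app:two}
Write $X_j=(z_j,y_j)$ and attach a label $D_j$ to each coordinate. Set $D_j=*$ if both entries are nonzero, $D_j=1$ if only $z_j$ is nonzero, and $D_j=2$ if only $y_j$ is nonzero. If both vanish, choose $D_j\in\{1,2\}$ by an independent fair coin. Given $D$, the vectors $z$ and $y$ are independent. Let $U_j=X_j$ if $D_j=*$, and let $U_j$ be blank otherwise.

\emph{Step 1: little is revealed about the common support.} We show that
\begin{equation}\label{eq:info}
I(U;\Pi\mid D)\le C\bar\kappa\,\mathsf H(\Pi).
\end{equation}
This is immediate if $\kappa=1$, so let $\kappa\le1/2$. Then the labels $1$ and $2$ each have probability at least $3/8$. Given any label, each possible value of $X_j$ has probability at least $1/5$.

Let $h^2(Q,Q')=1-\sum_\tau\sqrt{Q(\tau)Q'(\tau)}$ be the squared Hellinger distance. We use the following fact. If each value of an input has probability at least $1/5$, then its mutual information with an output is within absolute constant factors of the largest $h^2$ between two conditional output laws. Indeed, each conditional law $Q$ and the mixture $\bar Q$ satisfy $Q\le5\bar Q$. Hence
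\[
2h^2(Q,\bar Q)\le\mathrm{KL}(Q\|\bar Q)\le\chi^2(Q\|\bar Q)\le Ch^2(Q,\bar Q),
\]
and the fact follows from convexity and the triangle inequality.

Fix $j$ and a value of $F_j=(D_{-j},U_{<j})$, which is independent of $(X_j,D_j)$. Let $Q_{ab}$ be the conditional law of $\Pi$ when $X_j=(a,b)$. The remaining coordinates of $z$ are conditionally independent of those of $y$. By~\eqref{eq:rect}, $Q_{ab}(\tau)$ is therefore a function of $(\tau,a)$ times a function of $(\tau,b)$. This gives the cut-and-paste identity of~\cite{bjks}, and so
\begin{align*}
h(Q_{ab},Q_{00})&=h(Q_{a0},Q_{0b})\\
&\le h(Q_{a0},Q_{00})+h(Q_{0b},Q_{00}).
\end{align*}
The two distances on the right compare inputs that occur under label $1$ and under label $2$, respectively. Applying the fact under all three labels and averaging over $F_j$, we get
\[
I(X_j;\Pi\mid D_j=*,F_j)\le C\,I(X_j;\Pi\mid D,U_{<j}).
\]
Since $X_j$ is independent of $X_{<j}$ given $(D,U_{<j})$, the last mutual information is at most $I(X_j;\Pi\mid D,X_{<j})$. By the chain rule,
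\begin{align*}
I(U;\Pi\mid D)&=\bar\kappa\sum_jI(X_j;\Pi\mid D_j=*,F_j)\\
&\le C\bar\kappa\,I(X;\Pi\mid D),
\end{align*}
which proves~\eqref{eq:info}.

\emph{Step 2: little information leaves a large variance.} Fix $(D,\Pi)$ and a section $s$. Let $k$ be the number of its coordinates with label $*$, and let $\tilde z,\tilde y\in\{\pm1\}^k$ be the entries at those coordinates. Then $Y_s=\tilde z^TO\tilde y$ for an orthogonal matrix $O$. By~\eqref{eq:rect}, $z$ and $y$ are still independent. Let $V_z,V_y$ be the conditional covariance matrices of $\tilde z,\tilde y$. Let $\delta_z,\delta_y$ be the relative entropies of their conditional laws from the uniform law.

Marton's inequality~\cite{marton} states that $\tilde z$ can be coupled with a uniform $z'\in\{\pm1\}^k$ so that their expected Hamming distance is at most $\sqrt{k\delta_z/2}$. Let $Q$ project onto the eigenvectors of $V_z$ with eigenvalue less than $1/4$, and let $k_z$ be its rank. Then
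\begin{align*}
\sqrt{k_z}&\le\big(\E\|Q(z'-\E\tilde z)\|_2^2\big)^{1/2}\\
&\le\tfrac12\sqrt{k_z}+\big(\E\|z'-\tilde z\|_2^2\big)^{1/2}.
\end{align*}
Hence $k_z\le16\sqrt{k\delta_z/2}\le k/4+128\delta_z$. The analogous bound holds for the corresponding rank $k_y$. The matrices $4V_z$ and $4OV_yO^T$ dominate orthogonal projections of ranks $k-k_z$ and $k-k_y$. Therefore,
\begin{align*}
&\E\big[\Var(Y_s\mid\Pi,D,y)\mid\Pi,D\big]\ge\tr(V_zOV_yO^T)\\
&\qquad\ge\frac{k-k_z-k_y}{16}\ge\frac k{32}-8(\delta_z+\delta_y).
\end{align*}
Sum over $s$ and take expectations. The sum of the values $k$ has mean $\bar\kappa q$. The signs are independent and uniform given $D$, so the sum of the values $\delta_z+\delta_y$ has mean at most $I(U;\Pi\mid D)$. Removing $D$ from the conditioning cannot decrease the expected variance. Inequality~\eqref{eq:info} now gives the result.

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}
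Fix a protocol of cost $\CC$ and an integer $x$ that attains $\Psi(n)$. Since $W(x)=\sum_{r=1}^N|\{i:\rho_i(x)\ge r\}|$, there is an integer $r\ge1$ for which $\mathcal C=\{i:\rho_i(x)\ge r\}$ and $M=|\mathcal C|$ satisfy
\begin{equation}\label{eq:rm}
rM\ge W(x)/(1+\ln N).
\end{equation}

\emph{Step 1: parameters.} Let $\Lambda=\lceil C_3L\rceil$ for a large absolute constant $C_3$, and let $\Gamma=10^8\Lambda^4$. We choose a dimension $d$, a number $t$ of helpers per group, a block size $b$, and a density $\kappa$.

If $n<\Gamma^2$, set $d=t=b=\kappa=1$. Otherwise, let $t_0=\lfloor N/(2x)\rfloor$, and let $d$ be the largest power of two not exceeding
\[
\min\big\{A/3,\ n/\Gamma,\ \sqrt{nt_0/\Gamma}\big\}.
\]
Set $t=\min\{d,t_0\}$, so that $d^2/t\le n/\Gamma$. Put $\lambda_0=\max\{1/H,t/d^2\}\le1$. Let $\omega$ be the smallest number $2^j$, $j\in\mathbb Z$, with $\omega\ge\lambda_0d/(Mt)$. Note that $\omega\le d$. Set
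\[
\kappa=\min\{\omega,1\},\quad b=\max\{\omega,1\},\quad\lambda=Mt\kappa b/d.
\]
Then $\lambda_0\le\lambda\le2\lambda_0$, and
\begin{equation}\label{eq:param}
\frac{tb}d\le2,\qquad\kappa Md\ge1,\qquad\frac{\eps^2}{H^2}\cdot\frac{\lambda d^2}t\le\frac2\Gamma.
\end{equation}
The first two inequalities follow by considering $b=1$ and $\kappa=1$ separately. The left side of the third is at most $2\max\{1/\Gamma,H/n\}$, and $H/n\le n^{-1/2}\le1/\Gamma$.

For both ranges of $n$, we have $3d\le A$, $xt\le N/2$, and
\begin{equation}\label{eq:d}
d\ge\mu_n(x)/\Gamma^2.
\end{equation}

\emph{Step 2: random instances.} Choose $x$ disjoint sets of $t$ agents uniformly at random. These are the helpers of groups $1,\ldots,x$. Give each agent of $\mathcal C$ an independent uniform label in $\{1,\ldots,x\}$. If it is not a helper, it is a client of the group with that label. All other agents play a fixed action. The roles are public.

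Independently for each state $s\in\{1,\ldots,S-1\}$, draw vectors in $\{0,\pm1\}^d$ as follows. All helpers of group $g$ receive the same vector $y_g^s$. Its coordinates are independent and follow the $y$-marginal of $\mathcal D_\kappa$, independently across groups. Given these vectors, each client $i$, of group $g(i)$, independently receives $z_i^s$. This vector is drawn coordinatewise from $\mathcal D_\kappa$ conditioned on $y_{g(i)}^s$.

Identify $3d$ of the actions with pairs $(j,\varsigma)\in\{1,\ldots,d\}\times\{0,\pm1\}$, and treat any other action as $(1,0)$. At state $s$, a helper or client picks $j$ uniformly and plays $j$ together with the $j$-th entry of its vector.

Let $O$ be the $d\times d$ block-diagonal orthogonal matrix whose blocks are normalized $b\times b$ Hadamard matrices. For a joint action $a=((j_i,\varsigma_i))_i$, define
\[
\Sigma(a)=\sqrt b\sum_{(i,i')}O_{j_ij_{i'}}\varsigma_i\varsigma_{i'},
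\]
where the sum is over clients $i$ and helpers $i'$ of the same group. Each term, including the factor $\sqrt b$, lies in $\{0,\pm1\}$. Writing $\pi^s$ for the joint policy at $s$, we have
\begin{equation}\label{eq:Y}
\Sigma(\pi^s)=\frac{t\sqrt b}{d^2}Y_s,\qquad Y_s:=\sum_{\text{clients }i}(z_i^s)^TOy_{g(i)}^s.
\end{equation}

For a public function $f$ with values in $[0,1]$, consider the following MAMDP. State $0$ is absorbing and has reward $0$. Every other state has reward $1$, moves to state $0$ with probability $f(a)$, and otherwise stays in place. Its values are
\begin{equation}\label{eq:value}
J^\pi(s)=\frac1{1-\gamma+\gamma f(\pi^s)},\qquad s\ge1.
\end{equation}

\emph{Step 3: the values reveal $Y_s$.} We show that $O(L^2)$ runs of the protocol give every agent estimates $\hat Y_s$ with
\begin{equation}\label{eq:mse}
\E(\hat Y_s-Y_s)^2\le10^{-4}\kappa Md.
\end{equation}
Call a probability negligible if it is at most $\exp(-C_4L)$, for a sufficiently large absolute constant $C_4$. Taking medians of $O(L)$ runs makes the failure probability of the protocol negligible. We clip $\hat Y_s$ to $[-Md,Md]$, an interval that contains $Y_s$.

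If $n<\Gamma^2$, the policies are deterministic and $Y_s=\Sigma(\pi^s)$ is an integer in $[-N,N]$. Take for $f$ each binary digit of $\Sigma+N$ in turn. The value~\eqref{eq:value} is then $1$ or $H$, and $\eps<(H-1)/2$. The agents recover $Y_s$ except with negligible probability, which gives~\eqref{eq:mse}.

Suppose now that $n\ge\Gamma^2$. We need two tail bounds.

First, over the vectors and the actions at $s$, the event $|\Sigma|>\Lambda^2$ has negligible probability. Indeed, by~\eqref{eq:param}, the probability that $\Lambda$ helpers of one group choose indices in one block is at most $Nd\,2^\Lambda/\Lambda!$. Given the vectors and actions of the helpers, the clients are independent. Each occurs in a nonzero term with probability at most $\kappa tb/d=\lambda/M$. The probability that $\Lambda$ of them do so is at most $2^\Lambda/\Lambda!$. Outside these two events, $|\Sigma|\le\Lambda^2$.

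Second, count the pairs $(i,j)$ for which $z_i^s$ and $y_{g(i)}^s$ are both nonzero at coordinate $j$. This count is dominated by a binomial variable with mean $\kappa Md\ge1$. By the Chernoff bound, it exceeds $\Lambda\kappa Md$ with probability at most $2^{-\Lambda}$. The mean of $|\Sigma|$ under $\pi^s$ is at most $tb/d^2$ times this count. It is therefore at most $\Lambda\lambda$, except with negligible probability.

Apply the protocol to the two functions
\[
f^\pm=\frac{\min\{\max\{\pm\Sigma,0\},\Lambda^2\}}{\Lambda^2H\lambda},
\]
which take values in $[0,1]$ because $H\lambda\ge1$. Outside the second tail event, $f^\pm(\pi^s)\le1/H$, so the values~\eqref{eq:value} lie in $[H/2,H]$. Clipping their estimates to this interval and inverting~\eqref{eq:value} gives $f^\pm(\pi^s)$ within $8\eps/H^2$. Multiply the difference of these two estimates by $\Lambda^2H\lambda d^2/(t\sqrt b)$ to obtain $\hat Y_s$. By~\eqref{eq:Y} and~\eqref{eq:param}, apart from the truncation of $\Sigma$, the squared error is at most
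\begin{align*}
\Big(\frac{16\Lambda^2\lambda\eps d^2}{Ht\sqrt b}\Big)^2
&=256\Lambda^4\,\frac{\eps^2}{H^2}\,\frac{\lambda d^2}t\,\kappa Md\\
&\le\frac{512\Lambda^4}\Gamma\,\kappa Md.
\end{align*}
Since $|\Sigma|\le N^2$, the truncation error has mean square at most $d^4N^4\,\mathbb P(|\Sigma|>\Lambda^2)$. On the negligible failure events, the squared error is at most $4N^2d^2$. As $\kappa Md\ge1$, these bounds prove~\eqref{eq:mse}.

\emph{Step 4: clusters.} Regard the runs of Step 3 as one protocol. Weight each edge by the expected number of bits that it carries, averaged over the roles, the vectors and the coins. The total weight is at most $CL^2\,\CC$. Take a low-diameter decomposition with parameter $r$. It does not depend on the realized roles, and the weight $w$ of the edges between its clusters satisfies
\begin{equation}\label{eq:cut}
w\le CL^3\,\CC/r.
\end{equation}
By the definition of $\mathcal C$, a cluster that meets $\mathcal C$ has at most $x$ agents. In particular, there are at least two clusters.

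Call a client \emph{isolated} if its cluster contains no helper and no other client of its group. An agent of $\mathcal C$ is a client with probability at least $1/2$. Given this, the helpers of its group avoid its cluster with probability at least $1-t(x-1)/(N-1)\ge1/2$. Independently, no other agent in its cluster has its label with probability at least $(1-1/x)^{x-1}\ge\exp(-1)$. The expected number of isolated clients is thus at least $M/11$.

Let $\mathcal X_0$ be a cluster with the smallest expected number of isolated clients, and use the estimates $\hat Y_s$ of an agent in $\mathcal X_0$. Call the isolated clients outside $\mathcal X_0$ \emph{good}. Let $M_{\mathcal X}$ be their number in a cluster $\mathcal X$. Then
\begin{equation}\label{eq:good}
\E\sum_{\mathcal X}M_{\mathcal X}\ge M/22.
\end{equation}

\emph{Step 5: variances add across clusters.} Let $\mathcal F$ consist of the roles, all coins, and all vectors except those of the good clients. Let $\Pi$ record all transmissions between clusters, with their rounds and edges. Let $\Pi_{\mathcal X}$ be the part on the boundary of $\mathcal X$. The estimate $\hat Y_s$ is a function of $(\mathcal F,\Pi)$.

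Given $\mathcal F$, the good clients have independent vectors. The event $\{\Pi=\tau\}$ is an intersection of one event per cluster: given the incoming messages in $\tau$, that cluster produces the outgoing ones. Hence different clusters remain independent given $(\mathcal F,\Pi)$. Let $Y_{s,\mathcal X}$ be the part of $Y_s$ contributed by the good clients in $\mathcal X$. Then
\begin{equation}\label{eq:add}
\E(\hat Y_s-Y_s)^2\ge\sum_{\mathcal X}\E\Var(Y_{s,\mathcal X}\mid\mathcal F,\Pi).
\end{equation}

Fix the roles, the coins, and a cluster with $M_{\mathcal X}\ge1$. Its good clients belong to distinct groups, and no other member of these groups lies in $\mathcal X$. Fix also the vectors of all other groups. Let $z$ collect the vectors of the good clients in $\mathcal X$, and let $y$ collect the helper vectors of their groups. They form $q=(S-1)dM_{\mathcal X}$ independent pairs with distribution $\mathcal D_\kappa$.

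One party, holding $z$, can simulate $\mathcal X$. A second party, holding $y$, can simulate the rest of the network by privately drawing the vectors of the other clients in these groups. Their transcript is $\Pi_{\mathcal X}$, so~\eqref{eq:rect} holds. The law of $z$ given $(\mathcal F,\Pi)$ equals its law given $(y,\Pi_{\mathcal X})$. Both are the law of $z$ given $y$, restricted to the inputs on which $\mathcal X$ is consistent with $\Pi_{\mathcal X}$. Thus Proposition~\ref{prop:two} applies to the variances in~\eqref{eq:add}, with one section per state.

To bound the entropy, view $\Pi_{\mathcal X}$ as a random subset of the $\exp(O(L))$ triples consisting of a round, a directed edge and a bit. Let $w_{\mathcal X}$ be its conditional expected size. A Bernoulli variable with mean $p$ has entropy at most $p\ln(1/\eta)+2\eta$ for any $\eta\in(0,1/2]$. Summing over the triples, with a sufficiently small $\eta=\exp(-O(L))$, gives
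\[
\mathsf H(\Pi_{\mathcal X})\le CLw_{\mathcal X}+1/(64C_2).
\]
Since $q\ge1$, Proposition~\ref{prop:two} yields, conditionally on the fixed data,
\[
\sum_s\E\Var(Y_{s,\mathcal X}\mid\mathcal F,\Pi)\ge\bar\kappa\Big(\frac q{64}-CLw_{\mathcal X}\Big).
\]
This also holds trivially if $M_{\mathcal X}=0$.

Finally, average over the fixed data and sum over the clusters, noting that $\sum_{\mathcal X}\E w_{\mathcal X}=2w$. By~\eqref{eq:mse}, \eqref{eq:good}, \eqref{eq:add} and $\kappa\le2\bar\kappa$,
\[
2\cdot10^{-4}(S-1)Md\ge\frac{(S-1)Md}{1408}-CLw.
\]
Hence $w\ge cSMd/L$. Combining this with~\eqref{eq:cut}, \eqref{eq:rm} and~\eqref{eq:d} gives
\[
\CC\ge\frac{cS\,rM\,d}{L^4}\ge\frac{cS\,W(x)\mu_n(x)}{L^5\Gamma^2}\ge\frac{cS\Psi(n)}{L^{13}},
\]
as claimed.

\end{document}
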